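# The Price of Shapley-Fairness for Early Arrival in 0-1 Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In solvable online 0-1 games, Egalitarian Value-Sharing (EVS) minimizes the expected squared distance to the Shapley value among anonymous mechanisms satisfying four axioms. One axiom, Shapley-fairness, requires the shares to be correct on average. We show that this axiom works against the objective, and we determine by how much.

We construct two anonymous mechanisms that keep the other three axioms, including incentives for early arrival, and whose expected distance is at most that of EVS in **every** solvable game. It is strictly smaller unless the minimal winning coalitions are the circuits of a matroid. The first mechanism keeps the egalitarian welfare of EVS in every order and gains a factor tending to 4 on a family of games. No mechanism with that welfare and incentives for early arrival gains more than 9. The second gains a factor $\Omega(n)$ on the same $n$-player family, and no anonymous, online individually rational mechanism gains more than $48n$ on any solvable game.

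## 1 Introduction

When the members of a team join one at a time, the value they create often has to be divided before the team is complete. Ge et al. (2024) proposed three requirements for this situation. Shares should never decrease (*online individual rationality*, OIR). Nobody should profit from waiting (*incentives for early arrival*, I4EA). Each player's average share over all orders should be her Shapley value (*Shapley-fairness*, SF).

An average says little about the order that actually occurs. Ge, Zhang, and Zhao (2025) therefore introduced the *Shapley distance*, the squared Euclidean distance between the realized allocation and the Shapley value. They also required *monotonicity on symmetric players* (MOS). On solvable 0-1 games, their EVS mechanism has the least expected Shapley distance among anonymous mechanisms with these four properties. It also maximizes the egalitarian welfare of the critical players.

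Once Shapley distance is the objective, SF has a different status from the other axioms. A mechanism estimates the Shapley value from the players seen so far. Its expected Shapley distance is its mean squared error, which already charges for bias, and SF says that the bias is zero. A biased mechanism can be tuned to one game at the expense of others, but an online mechanism does not know which game it faces. So the relevant question is: *can a mechanism keep the incentives of EVS and beat it in some games while losing in none, and if so, by how much?*

Such a mechanism exists, for the following reason. To discourage delay, EVS withholds part of the marginal player's share. SF forces the withheld amount onto the other critical players, although the critical players as a group already receive at least their Shapley value. Some of that amount is better spent on contributors who happen not to be critical. The difficulty is to pay them without giving anybody a reason to wait.

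Our contributions, all for solvable 0-1 monotone games, are as follows.

- We give two anonymous, OIR, I4EA and MOS mechanisms that are never worse than EVS in expected Shapley distance. Both are strictly better on every game that does not come from a matroid. On the matroid games, every OIR mechanism that is never worse than EVS coincides with it.
- If I4EA and the egalitarian welfare of EVS must be kept, the supremum of the possible improvement factors lies between 4 and 9.
- Without the welfare requirement, the largest improvement factor for anonymous OIR mechanisms is $\Theta(n)$. One of our mechanisms attains this order.
- We show that the phenomenon depends on the incentive constraint. Without I4EA, the best SF and OIR mechanism shares equally among the critical players. No other anonymous OIR mechanism is at least as good on all solvable games.

We do not determine the exact constants in the second and third results. None of the results contradicts the optimality of EVS within the class for which it was proved.

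**Preliminaries** recalls the model and the known mechanisms. **Fairness with Bias** gives the criterion by which we compare mechanisms. **The Mechanisms beyond Shapley-Fairness** presents the construction and states the theorems, which are proved in **The Proofs**.

### 1.1 Related Work

**Incentives for Early Arrival.** The closest work is that of Ge, Zhang, and Zhao (2025), from which we take the objective and the minimal critical prefix. We know of no earlier I4EA mechanism that improves on EVS without losing on some solvable game. Zhang et al. (2025) achieve OIR, I4EA and SF in cost sharing.

Aziz, Guo, and Sun (2025) replace SF by participation axioms. The idea of paying a lexicographically earliest minimal coalition comes from their ULMES rule. We pay only a residual amount to that coalition, because dividing the whole value within it can be worse than EVS (Example 1).

Lim (2026) studies payment paths that deter delay and are closest to marginal-contribution payments. In that projection problem the game is known and incentives hold in expectation.

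**Bias and Variance.** Stein (1956) discovered that the usual unbiased estimator of a normal mean in three or more dimensions is dominated by a biased one. Our first result is an analogue of his paradox, although the proofs are unrelated. In fair division, Babaioff and Grofman (2026) show that minimizing the sum of variances subject to ex-ante proportionality need not give ex-post fairness. We study the cost of the ex-ante constraint itself.

## 2 Preliminaries

### 2.1 The Model

A *game* is a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$, and $n=|N|$. A coalition *wins* if its value is 1. We assume $v(N)=1$, since otherwise all shares are zero. We write $S-j$ and $S+j$ for deleting and adding a player.

For a winning coalition $S$, let
$$K(S)=\{j\in S: v(S-j)=0\}.$$
Monotonicity gives
$$K(T)\subseteq K(S)\qquad\text{whenever } S\subseteq T \text{ and } S \text{ wins}. \tag{1}$$
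The game is *solvable* if $K(S)=\{j\}$ implies $v(\{j\})=1$. Restrictions of solvable games are solvable.

The players arrive in an order $\pi$. We attach the following notation to each order:

- $W$ is the shortest winning prefix, and its last player $i$ is the *marginal player*.
- $C=K(W)$ is the set of *critical players*, and $m=|C|$.
- $u$ is the vector with entries $1/m$ on $C$ and 0 elsewhere.

Probabilities and expectations refer to a uniformly random order. The Shapley value (Shapley 1953) is the probability vector $s$ with $s_j=\Pr[i=j]$. We write $s(S)=\sum_{j\in S}s_j$.

A *mechanism* $\mathcal M$ assigns to every game and order a nonnegative vector $\phi^{\mathcal M}(v,\pi)$ whose entries sum to the value of all the players. After a prefix $S$ has arrived, the current shares are $\phi^{\mathcal M}(v_{|S},\pi_{|S})$. We call $v_{|S}$ the *local game* on $S$.

**Definition 1.** A mechanism is

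- **OIR** if no current share decreases when another player arrives;
- **I4EA** if no player's final share increases when she moves later and the order of the others is fixed;
- **SF** if $\mathbb E[\phi^{\mathcal M}]=s$;
- **MOS** if the earlier of two symmetric players always receives at least as much as the later one;
- **anonymous** if renaming the players in the game and the order renames their shares accordingly.

Here $x$ and $y$ are symmetric if $v(S+x)=v(S+y)$ for every $S$ containing neither.

**Definition 2.** The **Shapley distance** of $\mathcal M$, its expectation, and the **egalitarian welfare** are
$$\mathrm{SD}^{\mathcal M}(v,\pi)=\|\phi^{\mathcal M}(v,\pi)-s\|^2,\qquad R^{\mathcal M}(v)=\mathbb E[\mathrm{SD}^{\mathcal M}],\qquad \mathrm{EW}^{\mathcal M}(v,\pi)=\min_{j\in C}\phi_j^{\mathcal M}(v,\pi).$$

### 2.2 The Early Solutions

*Equal sharing* (ES) outputs $u$. It is not I4EA, because the marginal player can sometimes reduce $m$ by waiting.

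EVS corrects this as follows. Let $P$ be the shortest prefix for which $P+i$ wins. The *minimal critical prefix* is $\hat S=P+i\subseteq W$. Put
$$\hat m=|K(\hat S)|,\qquad e=\frac1m-\frac1{\hat m}.$$
By (1), $e\ge0$. EVS pays $1/\hat m=1/m-e$ to $i$, and $1/m+e/(m-1)$ to every other critical player. In a solvable game, $m=1$ implies that $\hat S=\{i\}$, $e=0$, and $i$ receives 1.

We use the following results of Ge, Zhang, and Zhao (2025, Theorems 1–4), all for solvable games.

- A mechanism that is OIR and SF on all solvable games pays only critical players.
- EVS is OIR, I4EA, SF and MOS.
- Among anonymous mechanisms with these four properties, EVS maximizes EW in every order and minimizes $R$ in every game.

We also need four elementary observations.

**Observation 1.** Under OIR, the final allocation is the allocation of $(v_{|W},\pi_{|W})$, and players outside $W$ receive 0. Indeed, the whole unit has been paid once $W$ has arrived.

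**Observation 2.** For winning $S$ and $j\in K(S)$,
$$\Pr[W=S,\ i=j]=p(S):=\frac{(|S|-1)!\,(n-|S|)!}{n!}.$$
Hence, given $W$, the marginal player is uniform on $C$. In particular, ES is SF.

**Observation 3.** Every winning subset of $W$ contains $C$, so every permutation of $C$ is an automorphism of $v_{|W}$. Permuting the critical players within an order therefore preserves $W$, $C$ and $\hat m$. Given $W$, an anonymous OIR mechanism pays all critical players the same expected share.

**Observation 4.** Let $\hat\pi$ be obtained from $\pi$ by moving $i$ to the position directly after $P$. In $\hat\pi$ the marginal player is still $i$, and both the shortest winning prefix and the minimal critical prefix equal $\hat S$.

Any SF mechanism has $R=\mathbb E\|\phi\|^2-\|s\|^2$, and $u$ has the least norm among allocations supported on $C$. So ES minimizes $R$ among the mechanisms that are OIR and SF on all solvable games.

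## 3 Fairness with Bias

We now drop SF. To rule out gains in one game that are paid for in another, we compare mechanisms on all solvable games at once.

**Definition 3.** $\mathcal M$ is **never worse than** $\mathcal M'$ if $R^{\mathcal M}(v)\le R^{\mathcal M'}(v)$ for every solvable game $v$, with any number of players.

This comparison involves $s$, which depends on players who have not yet arrived. The next proposition reduces it to a quantity that is visible online.

**Proposition 1.** For every anonymous OIR mechanism $\mathcal M$ and every game $v$,
$$R^{\mathcal M}(v)\le R^{\mathrm{ES}}(v)+\mathbb E\|\phi^{\mathcal M}-u\|^2.$$
Equality holds if $\mathcal M$ pays only critical players.

To beat EVS, it therefore suffices to stay closer to ES than EVS does.

Some games leave no room for this. A *unanimity game* is a game with exactly one minimal winning coalition, and it may have null players. Such a game is solvable, and both ES and EVS output its Shapley value in every order. Together with Observation 1, this gives the following.

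**Observation 5.** An OIR mechanism that is never worse than EVS, or never worse than ES, outputs $u$ whenever $v_{|W}$ is a unanimity game.

**Definition 4.** A game is **matroidal** if $(S\cup T)-j$ wins for any two distinct minimal winning coalitions $S,T$ and any $j\in S\cap T$.

This is the circuit elimination axiom. It says that the minimal winning coalitions are the circuits of a matroid (Oxley 2011). Examples are unanimity games and games in which a coalition wins exactly when its size reaches a threshold.

**Proposition 2.** In a matroidal game, $v_{|W}$ is a unanimity game and $e=0$ in every order. In any other game, $e>0$ in some order.

## 4 The Mechanisms beyond Shapley-Fairness

We need additional recipients whose membership cannot be gained by waiting.

**Definition 5.** Give the player in position $t$ weight $2^t$. The **earliest winning coalition** $B$ is the winning coalition of least total weight. We write $k=|B|$.

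Equivalently, for every other winning $T$, the latest player of the symmetric difference $B\,\triangle\,T$ belongs to $T$. The coalition $B$ is minimal winning. We show in Section 5.2 that
$$C\subseteq K(\hat S)\subseteq B\subseteq\hat S\subseteq W. \tag{2}$$
In particular, $B$ is known when the marginal player arrives.

**Definition 6.** A **level function** $\theta$ assigns a number to every winning $S$ with $K(S)\ne\emptyset$. The number depends only on $v_{|S}$ up to renaming, and
$$0\le\theta(S)\le\frac1{|K(S)|},\qquad \theta(S)\le\theta(T)\ \text{ whenever } S\subseteq T.$$

> **Mechanism 1: Level Value-Sharing (LVS)**
>
> **Input:** $(v,\pi)$ and a level function $\theta$.
>
> 1. Pay nothing until the marginal player $i$ arrives.
> 2. If $B=\{i\}$, pay 1 to $i$ and stop.
> 3. Pay $\theta(\hat S)$ to $i$, and $\theta(W)$ to each player of $C-i$.
> 4. Pay each player of $B-i$ the additional amount
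> $$r=\frac{1-\theta(\hat S)-(m-1)\theta(W)}{k-1}.$$

We have $r\ge0$ because $\theta(\hat S)\le\theta(W)\le1/m$. The shares sum to 1.

We use two level functions. The mechanism **Spill** is LVS with
$$\theta_1(S)=\frac1{|K(S)|}.$$
It withholds the same amount $e$ from the marginal player as EVS does, but spreads it over $B-i$ instead of $C-i$.

The second mechanism also lowers the shares of two critical players when deleting any other player would make many players critical. For $S\ne K(S)$, let
$$\mu(S)=\min_{x\in S\setminus K(S)}|K(S-x)|.$$
The mechanism **Shrink** is LVS with
$$\theta_2(S)=\begin{cases}\min\{1/2,\ 2/\mu(S)\}&\text{if } |K(S)|=2<|S|,\\[2pt] 1/|K(S)|&\text{otherwise.}\end{cases}$$

**Example 1.** For $n\ge4$, let $H_n$ be the game on $\{1,\dots,n\}$ in which $S$ wins exactly when $\{1,2\}\subseteq S$ and $|S|\ge n-1$. It is solvable because $K(S)\supseteq\{1,2\}$ for every winning $S$.

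The game $H_4$ is the one on which Ge, Zhang, and Zhao illustrate EVS. Its Shapley value is $(5,5,1,1)/12$. The table shows one order of each type, with shares multiplied by 12 and distances by 144.

| Order | Probability of its type | EVS | SD | Spill and Shrink | SD |
|---|---|---|---|---|---|
| 1-2-3-4 | 1/2 | (4,4,4,0) | 12 | (4,4,4,0) | 12 |
| 3-4-1-2 | 1/6 | (6,6,0,0) | 4 | (6,6,0,0) | 4 |
| 3-1-4-2 | 1/3 | (8,4,0,0) | 12 | (7,4,1,0) | 6 |

The expected distance falls from $16/216$ to $13/216$. Dividing the whole value equally within $B$ would raise it to $18/216$.

### 4.1 Properties

The incentive properties hold even on unsolvable games.

**Theorem 1.** Both $\theta_1$ and $\theta_2$ are level functions. For every level function, LVS is anonymous, OIR, I4EA and MOS on all 0-1 monotone games, and it pays nothing to null players.

The next theorem identifies exactly the games on which EVS can be improved without a loss elsewhere.

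**Theorem 2.**

1. Spill and Shrink are never worse than EVS. On every solvable game that is not matroidal, both have strictly smaller expected Shapley distance than EVS.
2. Every OIR mechanism that is never worse than EVS coincides with EVS on every solvable matroidal game.

An arbitrarily small relaxation of SF is enough for part 1. For $0<\lambda\le1$, the mixture $(1-\lambda)\mathrm{EVS}+\lambda\,\mathrm{Spill}$ gives every player at least $(1-\lambda)s_j$ in expectation. On solvable games it keeps the other axioms, which are linear conditions, and it satisfies part 1 by convexity.

We next measure the improvement, first when egalitarian welfare must be kept.

**Theorem 3.**

1. Spill has the same EW as EVS in every order of every solvable game, and $R^{\mathrm{EVS}}(H_n)/R^{\mathrm{Spill}}(H_n)\to4$.
2. Let $v$ be solvable. If $\mathcal M$ is I4EA and $\mathrm{EW}^{\mathcal M}(v,\pi)\ge\mathrm{EW}^{\mathrm{EVS}}(v,\pi)$ for every $\pi$, then $R^{\mathrm{EVS}}(v)\le9R^{\mathcal M}(v)$.

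Without the welfare requirement, the largest improvement is linear in the number of players.

**Theorem 4.**

1. $R^{\mathrm{EVS}}(H_n)/R^{\mathrm{Shrink}}(H_n)=(2/3+o(1))\,n$. Moreover, Shrink has Shapley distance $O(n^{-2})$ in every order of $H_n$, whereas EVS has distance $1+o(1)$ in some orders.
2. For every anonymous OIR mechanism $\mathcal M$ and every solvable $n$-player game $v$,
$$R^{\mathrm{EVS}}(v)\le48\,n\,R^{\mathcal M}(v).$$

Part 2 allows $\mathcal M$ to violate I4EA and MOS, and to be designed for the single game $v$. The proof of part 1 also shows that Shrink beats ES on $H_n$ by a factor $(1/3+o(1))n$. It therefore beats by at least this factor every mechanism that is OIR and SF on all solvable games, with or without incentives.

One might suspect that allowing bias always yields an improvement of the kind in Theorem 2. Our last theorem shows that it does not: when I4EA is not required, the best Shapley-fair mechanism admits no such improvement.

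**Theorem 5.** An anonymous OIR mechanism that is never worse than ES coincides with ES on every solvable game.

## 5 The Proofs

### 5.1 Comparing with Equal Sharing

*Proof of Proposition 1.* Write $\phi=\phi^{\mathcal M}$ and expand
$$\|\phi-s\|^2=\|u-s\|^2+\|\phi-u\|^2+2\langle\phi-u,\,u-s\rangle.$$
Condition on $W$, which determines $u$, and let $\bar\phi=\mathbb E[\phi\mid W]$. By Observation 3, $\bar\phi$ has a common value $c$ on $C$, and $c\le1/m$. Therefore
$$\langle\bar\phi-u,\,u-s\rangle=\Big(c-\frac1m\Big)\big(1-s(C)\big)-\sum_{j\notin C}\bar\phi_js_j\le0.$$
Both terms vanish if only critical players are paid. ∎

*Proof of Proposition 2.* Let $v$ be matroidal. Every winning subset of $W$ contains $i$. If $W$ contained two minimal winning coalitions, then $W-i$ would win by Definition 4, which is false. So $v_{|W}$ is a unanimity game. Its minimal winning coalition equals both $K(W)$ and $K(\hat S)$, and hence $e=0$.

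Otherwise, there are distinct minimal winning coalitions $S,T$ and a player $j\in S\cap T$ such that $(S\cup T)-j$ loses. Let $S-j$ arrive first, then $T\setminus S$, then $j$, then everybody else. In this order $i=j$, $W=S\cup T$ and $\hat S=S$. By (1),
$$C\subseteq S\cap T\subsetneq S=K(\hat S),$$
so $e>0$. ∎

### 5.2 LVS is OIR, I4EA and MOS

We first verify (2). If $B$ had a player outside the prefix $W$, the latest player of $B\triangle W$ would belong to $B$. So $B\subseteq W$, and consequently $i\in B$.

Every player of $B\setminus\hat S$ is later than every player of $\hat S\setminus B\subseteq P$. The same comparison therefore gives $B\subseteq\hat S$. The first two inclusions of (2) follow from (1).

*Proof of Theorem 1.*

**Level functions.** Only monotonicity needs an argument, and for $\theta_1$ it is (1). For $\theta_2$, let $S\subsetneq T$ be in the domain. Then
$$\theta_2(S)\le\frac1{|K(S)|}\le\frac1{|K(T)|}.$$
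A player $x\in T\setminus S$ is not in $K(T)$, and $|K(S)|\ge|K(T-x)|\ge\mu(T)$. So we also have $\theta_2(S)\le1/\mu(T)$. These two bounds give $\theta_2(S)\le\theta_2(T)$.

**Anonymity, OIR and null players.** The mechanism pays once. By (2) it uses only $(v_{|W},\pi_{|W})$, and it does not use names. It pays only members of a minimal winning coalition, and these are not null.

**I4EA.** Any delay is a sequence of adjacent exchanges. So let $\pi=[\dots,y,x,\dots]$ and $\pi'=[\dots,x,y,\dots]$. We must show that $x$ receives at least as much in $\pi'$ as in $\pi$. All notation refers to $\pi$.

If $x\notin B$, she receives 0 in $\pi$. Assume $x\in B$. For any other winning $T$, the latest player of $B\triangle T$ lies outside $B$. That player is not $x$, so she is still the latest in $\pi'$. Hence $B$ is also the earliest winning coalition of $\pi'$. There are three cases.

- *$x\ne i$.* By (2), $x\in P$, and so $y\in P$. The exchange preserves $W$, $C$ and $i$, and $P$ is still a prefix. Thus $\hat S$ can only shrink. So $\theta(\hat S)$ does not increase and $r$ does not decrease.
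- *$x=i$ and $y\notin C$.* Then $W-y$ wins, so $i$ is still marginal in $\pi'$. The set $W-y-i$ is a prefix of both orders and wins together with $i$. Hence $\hat S$ is unchanged, and so is the share of $i$.
- *$x=i$ and $y\in C$.* Then $\hat S=W$, and $x$ receives $\theta(W)$ in $\pi$. In $\pi'$ the shortest winning prefix is again $W$, and $y$ is marginal. So $x$ is a non-marginal critical player and receives at least $\theta(W)$.

**MOS.** Let $x$ and $y$ be symmetric, with $x$ earlier. We may assume $y\in B$. Then $x\in B$ as well, since otherwise $B-y+x$ would be a lighter winning coalition. Also $x\ne i$, because $i$ is the last player of $B$.

By symmetry, both players are critical or neither is. If neither is, both receive $r$. If both are, then $x$ receives $\theta(W)+r$, while $y$ receives either the same amount or $\theta(\hat S)\le\theta(W)$. ∎

### 5.3 Spill and Shrink Dominate EVS

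*Proof of Theorem 2.* Part 2 follows from Proposition 2 and Observation 5, because EVS outputs $u$ when $e=0$.

For part 1, fix a solvable game. Let $\phi$ be the allocation of Spill or Shrink, and put
$$\Delta(\pi)=\|\phi^{\mathrm{EVS}}-u\|^2-\|\phi-u\|^2.$$
Proposition 1 holds with equality for EVS. It therefore suffices to show that $\mathbb E\Delta\ge0$, with strict inequality if some order has $e>0$. Proposition 2 then finishes the proof.

If $m=1$, all these mechanisms pay 1 to $i$, and $\Delta=e=0$. Let $m\ge2$. Then
$$\|\phi^{\mathrm{EVS}}-u\|^2=\frac m{m-1}\,e^2. \tag{3}$$
For LVS, put $a=1/m-\theta(W)$ and $b=1/m-\theta(\hat S)$, so that $r=(b+(m-1)a)/(k-1)$. The vector $\phi-u$ equals $-b$ at $i$, equals $r-a$ on $C-i$, and equals $r$ on $B\setminus C$. Hence
$$\|\phi-u\|^2=b^2+(m-1)a^2+\frac{b^2-(m-1)^2a^2}{k-1}. \tag{4}$$

**Spill.** Here $a=0$ and $b=e$, so
$$\Delta=e^2\Big(\frac1{m-1}-\frac1{k-1}\Big).$$
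If $e=0$, then $\Delta=0$. If $e>0$, then $k\ge\hat m>m$ by (2), and $\Delta>0$.

**Shrink.** In orders with $m\ge3$, Shrink agrees with Spill. We partition the orders with $m=2$ into groups. We show that on each group either Shrink agrees with Spill, or the sum of $\Delta$ is positive.

Let $C=\{i,j\}$, and let $x_1,\dots,x_h$ be the other players of $W$ in order of arrival. The group consists of the orders $\pi_0,\dots,\pi_h$ obtained by moving only $j$, and keeping her before $i$. In $\pi_q$, exactly $q$ of the players $x_1,\dots,x_h$ precede $j$.

These orders have the same $W$, $C$ and $i$. They also have the same $B$, because $j$ belongs to every winning subset of $W$. Let $W_t=C\cup\{x_1,\dots,x_t\}$, and let $t_0$ be the least index for which $W_{t_0}$ wins. Then
$$\hat S(\pi_q)=W_{\max\{q,t_0\}}.$$
Write $e_q$ and $b_q$ for the values of $e$ and $b$ in $\pi_q$. Note that $a=b_h$. By (3) and (4),
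$$\Delta(\pi_q)=2e_q^2-\frac{kb_q^2+(k-2)a^2}{k-1}. \tag{5}$$

If $\theta_2(W_t)=\theta_1(W_t)$ for all $t\ge t_0$, then Shrink agrees with Spill on the group. Otherwise there is an index $t\ge1$ such that $W_t$ wins, $K(W_t)=C$ and $\mu:=\mu(W_t)>4$. Put
$$\beta=\frac12-\frac2\mu>0.$$
Since $x_t\notin K(W_t)$, the coalition $W_{t-1}$ wins, so $t>t_0$. For $t_0\le t'<t$, (1) gives $|K(W_{t'})|\ge|K(W_{t-1})|\ge\mu$. For $t'>t$, deleting $x_{t'}$ shows that $\mu(W_{t'})=2$. Consequently:

- if $q<t$, then $b_q=e_q\ge\frac12-\frac1\mu=\beta+\frac1\mu$;
- if $q=t$, then $e_q=0$ and $b_q=\beta$;
- if $q>t$, then $e_q=b_q=0$, and also $a=b_h=0$.

In all cases $0\le a\le\beta$. Applying (2) to $\pi_0$ gives $\mu\le k\le|W_{t_0}|\le t+1$.

Now (5) gives $\Delta(\pi_q)=0$ for $q>t$, and $\Delta(\pi_t)\ge-2\beta^2$. For each of the $t\ge k-1$ indices $q<t$, it gives
$$\Delta(\pi_q)=\frac{k-2}{k-1}\,(e_q^2-a^2)\ge\frac{k-2}{k-1}\cdot\frac{2\beta}\mu.$$
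Summing, and using $k\ge\mu$, we obtain
$$\sum_{q=0}^h\Delta(\pi_q)\ge\frac{2\beta(k-2)}\mu-2\beta^2\ge2\beta\Big(1-\frac2\mu-\beta\Big)=\beta>0.\qquad∎$$

### 5.4 The Gains on $H_n$

*Proof of part 1 of Theorems 3 and 4.* In a solvable game, both Spill and EVS pay $1/\hat m$ to the marginal player and at least $1/m$ to the other critical players. So both have $\mathrm{EW}=1/\hat m$.

Consider $H_n$ with $n\ge6$, and let $X=\{3,\dots,n\}$. A player of $X$ is marginal exactly when she is second to last and the last player is also in $X$. Thus
$$s_j=\frac{n-3}{n(n-1)}=\frac1n+O(n^{-2})\quad(j\in X),\qquad s_1=s_2=\frac{2n-3}{n(n-1)}=\frac2n+O(n^{-2}).$$
Let $x$ be the last player of $X$ to arrive. Then $B=N-x$. There are three types of order.

- **Type I:** $x$ is last. This has probability $1-2/n$. Here $C=W=N-x$, and ES, EVS, Spill and Shrink all share equally within $W$. The players $1$, $2$ and $x$ have errors of absolute value $(1+o(1))/n$, and the others have errors $O(n^{-2})$. The distance is $(3+o(1))/n^2$.
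- **Type II:** players 1 and 2 are the last two. This has probability $2/(n(n-1))$. Here $\hat S=W=N$ and $C=\{1,2\}$.
- **Type III:** $x$ is second to last, and 1 or 2 is last. This has probability $(2+o(1))/n$. Here $W=N$, $C=\{1,2\}$, $\hat S=N-x$ and $\hat m=n-1$.

In type III, EVS pays $1-O(1/n)$ to the non-marginal critical player, and Spill pays her $1/2+O(1/n)$. ES pays $1/2$ to both critical players. All other shares and all Shapley values are $O(1/n)$. So the three distances tend to $1$, $1/4$ and $1/2$, respectively.

Every Shapley distance is at most 2, so types I and II contribute only $O(n^{-2})$ to the expectation. Hence
$$R^{\mathrm{EVS}}(H_n)=\frac{2+o(1)}n,\qquad R^{\mathrm{Spill}}(H_n)=\frac{1/2+o(1)}n,\qquad R^{\mathrm{ES}}(H_n)=\frac{1+o(1)}n.$$

For Shrink, $\mu(N)=n-1$ and $\theta_2(N)=2/(n-1)$. In types II and III, therefore,
$$r=\frac{1-O(1/n)}{n-2}=\frac1n+O(n^{-2}).$$
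The players $1$, $2$ and $x$ have errors $O(1/n)$, and all others have errors $O(n^{-2})$. So the distance is $O(n^{-2})$ in every order. Type I has probability tending to 1, which gives
$$R^{\mathrm{Shrink}}(H_n)=\frac{3+o(1)}{n^2}.\qquad∎$$

### 5.5 Keeping EW Limits the Gain to a Constant

*Proof of part 2 of Theorem 3.* Write $\phi=\phi^{\mathcal M}$. In any order with $\hat m=m$, the welfare assumption forces $\phi=u$.

Now take an arbitrary order $\pi$. By Observation 4, $i$ receives $1/\hat m$ in $\hat\pi$. By I4EA she receives at most this amount in $\pi$, and by the welfare assumption she receives exactly this amount.

If a player $j\in C-i$ delays to the position directly before $i$, the minimal critical prefix becomes $W$, and she receives $1/m$. By I4EA she receives at least $1/m$ in $\pi$.

It follows that $\phi=u-e\mathbf 1_{\{i\}}+e\,w$ for some probability vector $w$ on $N-i$. If $m=1$, then $\phi=\phi^{\mathrm{EVS}}$. If $m\ge2$, then EVS has the same form with $w$ uniform on $C-i$. Both vectors $w$ are nonnegative, so
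$$\|\phi-\phi^{\mathrm{EVS}}\|^2\le e^2\Big(1+\frac1{m-1}\Big)\le4\cdot\frac{m-1}m\,e^2. \tag{6}$$

Group together the $m!$ orders that differ by a permutation of the critical players. By Observation 3, $e$ is constant on each group. Within a group, each critical player receives $1/m-e$ with probability $1/m$, and at least $1/m$ otherwise. The variance of her share is therefore at least $\frac1m(1-\frac1m)e^2$.

Her mean squared error within the group is at least this variance. Summing over $C$, averaging over groups and applying (6), we get
$$R^{\mathcal M}(v)\ge\mathbb E\Big[\frac{m-1}m\,e^2\Big]\ge\frac14\,\mathbb E\|\phi-\phi^{\mathrm{EVS}}\|^2.$$
The triangle inequality in $L^2$ now gives $\sqrt{R^{\mathrm{EVS}}(v)}\le3\sqrt{R^{\mathcal M}(v)}$. ∎

### 5.6 The Gain is at Most Linear

*Proof of part 2 of Theorem 4.* The case $n=1$ is trivial, so let $n\ge2$. Put $\ell_j=\Pr[j\notin W]$ and $\bar s=s(C)/m$. Define
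$$L=\sum_js_j^2\,\ell_j,\qquad V=\mathbb E\sum_{j\in C}(s_j-\bar s)^2.$$
These are two unavoidable errors. The first arises because late players cannot be paid, and the second because critical players cannot be told apart.

**Step 1: $R^{\mathcal M}(v)\ge L+V$.** By Observation 1, the players outside $W$ contribute exactly $L$. Given $W$, the critical players have a common expected share $c$, by Observation 3. By Jensen's inequality, their conditional contribution is at least
$$\sum_{j\in C}(c-s_j)^2\ge\sum_{j\in C}(\bar s-s_j)^2.$$

**Step 2: $D:=R^{\mathrm{ES}}(v)$ is at most $16nL+16V$.** Let $Q=\|s\|^2$, so that $Q\ge1/n$. Since $\mathbb Eu=s$, we have $D=\mathbb E[1/m]-Q$ and $Q=\mathbb E[s(C)/m]$. Hence
$$D=\mathbb E\Big[\frac{1-s(C)}m\Big]=\sum_js_j\alpha_j,\qquad\text{where }\ \alpha_j=\mathbb E\Big[\frac{\mathbf 1[j\notin C]}m\Big].$$

We bound $\alpha_j$ in two ways. First, $\alpha_j\le\mathbb E[1/m]=D+Q$. Second, $\alpha_j\le2\ell_j$. To see this, use Observation 2 to write $\alpha_j$ as the sum of $p(S)$ over the winning $S$ with $K(S)\ne\emptyset$ and $j\notin K(S)$.

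- If $j\notin S$, then $p(S)\le\Pr[W=S]$. These terms sum to at most $\ell_j$.
- If $j\in S$, then $S-j$ wins, and $p(S)$ is the probability that the predecessors of $j$ are exactly $S-j$. These events are disjoint and each implies $j\notin W$. So these terms also sum to at most $\ell_j$.

Let $Z=\{j:s_j<1/(2n)\}$ and $z=s(Z)\le1/2$. Use the first bound on $Z$. Outside $Z$, use the second bound together with $s_j\le2ns_j^2$. This gives $D\le4nL+z(D+Q)$, and so
$$D\le8nL+2zQ. \tag{7}$$

The event $i\in Z$ has probability $z$. On this event $\|s_i\mathbf 1_C\|\le1/(2\sqrt n)\le\sqrt Q/2$, and therefore $Q\le4\|s-s_i\mathbf 1_C\|^2$. Hence
$$zQ\le4\sum_js_j^2\Pr[j\notin C]+4\,\mathbb E\sum_{j\in C}(s_j-s_i)^2.$$
The last expectation equals $2V$, because $i$ is uniform on $C$ given $W$.

If $\Pr[j\notin C]>0$, then $N-j$ wins, so $j\notin W$ whenever $j$ arrives last. Thus $\Pr[j\notin C]\le n\ell_j$ for every $j$. We conclude that $zQ\le4nL+8V$. Substituting into (7) completes the step.

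**Step 3: $\mathbb E[e^2]\le D+nV$.** Let $\bar s(\hat\pi)=s(K(\hat S))/\hat m$ be the value of $\bar s$ in the order $\hat\pi$. It is at most $1/\hat m$, so
$$0\le e\le\Big(\frac1m-s_i\Big)+\big(s_i-\bar s(\hat\pi)\big).$$
By solvability, $e=0$ when $m=1$. Hence
$$e^2\le2\cdot\mathbf 1[m\ge2]\Big(\frac1m-s_i\Big)^2+2\big(s_i-\bar s(\hat\pi)\big)^2.$$
The first term has expectation
$$\mathbb E\Big[\mathbf 1[m\ge2]\,\frac2m\sum_{j\in C}\Big(\frac1m-s_j\Big)^2\Big]\le D.$$

For the second term, note that $\pi$ is determined by $\hat\pi$ and the original position of the marginal player. So the map $\pi\mapsto\hat\pi$ is at most $n$-to-one, and it preserves $i$. The second term therefore has expectation at most
$$2n\,\mathbb E(s_i-\bar s)^2=n\,\mathbb E\Big[\frac2m\sum_{j\in C}(s_j-\bar s)^2\Big]\le nV,$$
where we used that the sum vanishes when $m=1$.

**Step 4: combining the bounds.** By Proposition 1, (3) and the three steps above,
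$$R^{\mathrm{EVS}}(v)\le D+2\,\mathbb E[e^2]\le3D+2nV\le48nL+(48+2n)V\le48\,n\,R^{\mathcal M}(v).\qquad∎$$

### 5.7 Equal Sharing Cannot Be Dominated

The idea is to embed a deviation from ES in a large game where ES is almost exact. The deviation then costs more than anything that can be gained in the other orders.

*Proof of Theorem 5.* Suppose that $\mathcal M$ is anonymous, OIR and never worse than ES, but differs from ES on some solvable game $g$ and order $\sigma$. Choose the pair so that its shortest winning prefix $W$ is as small as possible. By Observation 1, we may assume that $W$ is the whole player set of $g$.

In this proof, $W$, $C$, $m$ and $u$ refer to this fixed pair. Put
$$\delta=\|\phi^{\mathcal M}(g,\sigma)-u\|>0.$$
If $C$ were winning, $g$ would be a unanimity game, contradicting Observation 5. So $C$ loses. Solvability then gives $m\ge2$, and $h:=|W\setminus C|\ge1$.

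**A larger game.** Keep the players of $C$, and replace each player of $W\setminus C$ by $t$ copies. There are now $n=m+ht$ players. Let $\rho$ map each copy to its original and fix $C$. Define a game $v_t$ in which $S$ wins exactly when $C\subseteq S$ and at least one of the following holds:

- $S$ contains two copies of the same player;
- $g(\rho(S))=1$.

This game is monotone. It is solvable because $K(S)\supseteq C$ for every winning $S$. We let $t\to\infty$ with $g$ fixed, and we regard $u$ as a vector on the new player set.

**Its Shapley value.** The set $C$ together with any $h$ copies wins. So if the marginal player is a copy, all of $C$ lies in the first $m+h$ positions. This has probability $O(n^{-m})$. The players of $C$ are symmetric, so the Shapley value $s$ of $v_t$ satisfies
$$\|s-u\|=O(n^{-m}). \tag{8}$$

Now consider an order of $v_t$, and let $T$ be its shortest winning prefix.

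**Orders with $K(T)\ne C$.** We claim that $\mathcal M$ agrees with ES on these orders. Some copy $y$ belongs to $K(T)$. The coalition $T-y$ contains $C$ and loses. So it contains no two copies of the same player, and $g(\rho(T-y))=0$.

- Suppose $T$ contains another copy $y'$ of the same player as $y$. Then $\rho(T)=\rho(T-y)$ loses in $g$. The winning subsets of $T$ are therefore exactly those containing $C\cup\{y,y'\}$, and Observation 5 applies.
- Otherwise $\rho$ is an isomorphism from the local game on $T$ to $g_{|\rho(T)}$. We have $\rho(T)\ne W$, because $y\in K(T)$ while $\rho(y)\notin C$. So $|T|<|W|$, and the claim follows from the minimality of $W$.

**Orders with $K(T)=C$.** Here ES outputs $u$, and its Shapley distance is $O(n^{-2m})$ by (8).

These orders include all those that begin with $\sigma$, with each player outside $C$ replaced by any one of her copies. Such orders have total probability
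$$t^h\,\frac{(n-m-h)!}{n!}\ge\frac{t^h}{n^{m+h}}=\Omega(n^{-m}).$$
In each of them, the local game and order on $T$ are a renaming of $(g,\sigma)$. By anonymity and OIR, the allocation of $\mathcal M$ is at Euclidean distance $\delta$ from $u$. By (8), its Shapley distance is at least $\delta^2/4$ for large $t$.

Combining the two kinds of order,
$$R^{\mathcal M}(v_t)-R^{\mathrm{ES}}(v_t)\ge\frac{\delta^2}4\,\Omega(n^{-m})-O(n^{-2m}).$$
This is positive for large $t$, contradicting the assumption that $\mathcal M$ is never worse than ES. ∎

## References

Aziz, H.; Guo, Y.; and Sun, Z. 2025. Participation Incentives in Online Cooperative Games. arXiv:2502.19791.

Babaioff, M.; and Grofman, Y. 2026. On Best-of-Both-Worlds Fairness via Sum-of-Variances Minimization. arXiv:2601.16579.

Ge, Y.; Zhang, Y.; and Zhao, D. 2025. Fair Incentives for Early Arrival in 0-1 Cooperative Games. arXiv:2511.11023.

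Ge, Y.; Zhang, Y.; Zhao, D.; Tang, Z. G.; Fu, H.; and Lu, P. 2024. Incentives for Early Arrival in Cooperative Games. In *Proceedings of AAMAS 2024*.

Lim, T. 2026. Stable Allocations, Unstable Payment Paths: The Shapley Value and Voluntary Coalition Formation. arXiv:2609.20421. Also titled Complementarity, Strategic Delay, and the Timing of Compensation.

Oxley, J. 2011. *Matroid Theory*, 2nd edition. Oxford University Press.

Shapley, L. S. 1953. A Value for n-Person Games. In *Contributions to the Theory of Games II*, 307–317. Princeton University Press.

Stein, C. 1956. Inadmissibility of the Usual Estimator for the Mean of a Multivariate Normal Distribution. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 197–206.

Zhang, J.; Zhang, Y.; Ge, Y.; Zhao, D.; Fu, H.; Tang, Z. G.; and Lu, P. 2025. Incentives for Early Arrival in Cost Sharing. In *Proceedings of AAMAS 2025*. arXiv:2410.18586.
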